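# Optimal transport for stochastic maps: entropy production of slow overdamped implementations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport gives the least entropy production (EP) needed to turn one distribution into another in time $\tau$. A computing device must also send each input to the right outputs with the right probabilities. We ask what this requirement costs for an overdamped particle in two or more dimensions, with logical states stored in bounded wells and unrestricted control of the force. For every finite stochastic map and full-support input distribution, we find the least EP to order $1/\tau$ as $\tau\to\infty$, in three regimes of the tolerated error $\epsilon\to0$. If $\epsilon\gg\tau^{-1/2}$, the coefficient is the usual squared Wasserstein distance, so the logic adds nothing at this order. If $\epsilon\ll\tau^{-1/2}$ and $\log(1/\epsilon)\ll\tau$, each island of the map must be transported separately. If $\log(1/\epsilon)\gg\tau$, the transport plan must obey further constraints that arise from the zeros of the map. In the last two regimes, provided $\epsilon\log(1/\epsilon)\ll1/\tau$, we also find the $1/\tau$ correction to the minimax EP.

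*Introduction—* Consider a device that must apply a stochastic map $G$ from a finite input set $\mathcal X$ to a finite output set $\mathcal Y$. Given unlimited time and some hidden states, it can do so with vanishing EP for any one chosen input distribution [1]. Other input distributions then incur a mismatch cost [2]. Yousef, Ansbacher and Wolpert [3] showed that the smallest worst-case mismatch cost is $F_G^*=\max_pH_p(X|Y)$. Their identification of this number with the minimax EP rests on the quasistatic limit. An engineer with a deadline also needs to know the EP that remains at finite duration.

For a prescribed change of *distribution*, that cost is known. An overdamped particle can be carried from a density $\mu$ to a density $\nu$ in time $\tau$ with least EP $W^2(\mu,\nu)/\tau$, where $W$ is the quadratic Wasserstein distance [4,5]. This theory underlies the finite-time Landauer principle [6]. It has been extended to jump processes [7], interacting subsystems [8], and gates specified by their final distributions [9].

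A change of distribution does not specify a computation, however. The identity and the NOT gate act identically on a uniformly distributed bit, and optimal transport assigns zero cost to both. Studies that do follow individual inputs include error–dissipation bounds for time-symmetric protocols [10] and designs that exploit momentum [11].

Here we prescribe the whole map and optimize over all overdamped protocols. In dimension at least two, we prove matching upper and lower bounds on the $1/\tau$ term at long times, for vanishing error tolerances outside two crossover windows. We describe deterministic maps first, then arbitrary stochastic maps, and finally the minimax problem.

*Entropy production in finite time—* The device is a particle in $\mathbb R^d$, with temperature and mobility equal to one:
$$dZ_t=b(Z_t,t)\,dt+\sqrt2\,dB_t .\tag{1}$$
Here $B_t$ is a Brownian motion. Input $x$ is stored as a density $\mu_x$ in a compact well $A_x$, and output $y$ as a density $\nu_y$ in a compact well $A'_y$. The input wells are pairwise disjoint, as are the output wells. The two families may coincide.

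All these densities are assumed *regular*: they have compact support, and their square roots lie in $H^1(\mathbb R^d)$. We write $\mu_p=\sum_xp(x)\mu_x$, and define $\nu_{Gp}$ likewise.

A *protocol* of duration $\tau$ is a measurable force $b$ such that Eq. (1), started from each $\mu_x$, has a weak solution with $\mathbb E\int_0^\tau|b|^2dt<\infty$ that ends in the output wells. Let $X$ and $Y$ label the initial and final wells, and let $G_b(y|x)$ be the resulting map. The *error* of $b$ is the largest total variation distance between $G_b(\cdot|x)$ and $G(\cdot|x)$.

For input distribution $p$, let $\rho_t$ be the density of $Z_t$ and $v=b-\nabla\log\rho$ its current velocity. The EP is
$$\Sigma_b(p)=\int_0^\tau\!\!\int\rho\,|v|^2\,dz\,dt+D(\rho_\tau\|\nu_{G_bp}),\tag{2}$$
where the last term accounts for relaxation inside the output wells. As in the mismatch-cost formalism,
$$\sum_xp(x)\Sigma_b(\delta_x)=\Sigma_b(p)+H_p(X|Y),\tag{3}$$
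with the conditional entropy computed from $G_b$ (Supplemental Material Sec. SI). We study the least EP for a known input distribution $q$, and the minimax EP:
$$R(q;\tau,\epsilon)=\inf_b\Sigma_b(q),\qquad F(\tau,\epsilon)=\inf_b\max_p\Sigma_b(p).\tag{4}$$
Both infima run over protocols of duration $\tau$ and error at most $\epsilon$.

Call $(x,y)$ *allowed* if $G(y|x)>0$, and *forbidden* otherwise. Let $I_y$ be the set of inputs for which $y$ is allowed. The *islands* of $G$ are the connected components of the graph that joins two inputs whenever they lie in a common $I_y$ [3]. For an island $c$, we write $q(c)$ for its probability, $q^c$ for the conditional distribution on it, and $G_c$ for the restricted map.

*Deterministic maps—* Two transport costs are natural for any map:
$$C_0(G,q)=W^2(\mu_q,\nu_{Gq}),\qquad C_1(G,q)=\sum_cq(c)\,W^2(\mu_{q^c},\nu_{Gq^c}).\tag{5}$$
For a deterministic map the islands are the nonempty preimages. Our bounds then give, for $d\ge2$, full-support $q$, $\tau\to\infty$ and $0<\epsilon\to0$,
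$$\tau R\to C_0\ \text{ if }\epsilon\sqrt\tau\to\infty,\qquad \tau R\to C_1\ \text{ if }\epsilon\sqrt\tau\to0.\tag{6}$$

Take a NOT gate with uniform input, whose two wells are translates of each other by a distance $\ell$. Then $C_0=0$ and $C_1=\ell^2$. Above the error threshold, almost every particle changes wells while the EP is $o(1/\tau)$.

The mechanism is countercurrent exchange. We divide each well's probability into $N$ parcels. Every left parcel is then brought into diffusive contact with every right parcel, in a suitable order, through a narrow wire. Each contact is an equilibrium process and produces no entropy. Contacts run in parallel, and after a time of order $N$ the two populations have traded places, up to a fraction of order $N^{-1/2}$.

The countercurrent principle is classical [12]. The closest construction we know is that of Czartowski, de Oliveira Junior and Korzekwa [13], who approximate a swap of two levels with this error using $N^2$ ideal two-level thermalizations. We use their pattern of contacts. We realize it between distant wells within Eq. (1), account for its time and EP, and prove that no protocol improves the threshold in Eq. (6).

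*Stochastic maps—* A third cost appears when forbidden transitions must be extremely rare. An observer who sees only the particle's position can list the inputs that remain possible. This list starts with one input and can only grow. If the particle is to end in well $y$, the list must stay inside $I_y$.

Accordingly, define a *route* from $x$ to $y$ to be the output $y$ together with an ordering $(x_1,\dots,x_k)$ of $I_y$ in which $x_1=x$. Its *steps* are the inclusions
$$\{x_1,\dots,x_i\}\subset\{x_1,\dots,x_{i+1}\},\qquad1\le i<k.$$
A nonnegative weighting of routes *realizes* the matrix whose $(x,y)$ entry is the total weight of the routes from $x$ to $y$.

Put $\pi(x,y)=q(x)G(y|x)$. A matrix $\pi'$ with the same marginals is *compatible* with $\pi$ if the two can be realized by weightings that put equal total weight on every step. For a coupling $\gamma$ of $\mu_q$ and $\nu_{Gq}$, let $\pi_\gamma(x,y)=\gamma(A_x\times A'_y)$. Define
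$$C_2(G,q)=\min\Big\{\int|z-z'|^2d\gamma:\ \pi_\gamma\text{ is compatible with }\pi\Big\}.\tag{7}$$

**Theorem 1.** *Let $d\ge2$, let $G$ be any finite stochastic map with wells as above, and let $q$ have full support. Suppose $\tau\to\infty$ and $0<\epsilon(\tau)\to0$. Then*
$$\tau R(q;\tau,\epsilon)\longrightarrow
\begin{cases}
C_0(G,q)&\text{if }\epsilon\sqrt\tau\to\infty,\\
C_1(G,q)&\text{if }\epsilon\sqrt\tau\to0\text{ and }\tau^{-1}\log(1/\epsilon)\to0,\\
C_2(G,q)&\text{if }\tau^{-1}\log(1/\epsilon)\to\infty.
\end{cases}\tag{8}$$

We call these regimes 0, 1 and 2. The lower bounds are proved in Secs. SII and SIII, and the protocols are constructed in Secs. SIV–SVI. The proof also gives a speed limit valid for every $\tau$ and every dimension: a protocol with $G_b=G$ and $\rho_\tau=\nu_{Gq}$ has $\Sigma_b(q)\ge C_2/\tau$.

One always has $C_0\le C_1\le C_2$. The last two agree for deterministic maps. All three agree if $G$ has no zero entries, so such a map costs no more at order $1/\tau$ than its change of distribution.

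Compatibility has a simple linear description. A *rectangle* is a matrix $(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'})$ for which all four transitions are allowed. The compatible matrices form a polytope whose affine hull is $\pi$ plus the span of the rectangles (Sec. SVIII). Regime 1 therefore sees only the connected components of the graph of allowed transitions. Regime 2 also sees the circulation of $\pi$ around cycles that cannot be built from rectangles.

*Minimax EP—* Reference [3] shows that on each island $H_r(X|Y)$ has a unique maximizer $r=q_c^*$, which has full support. If $F_c^*$ denotes the maximum, then $F_G^*=\max_cF_c^*$.

**Theorem 2.** *Let $d\ge2$, let $G$ and its wells be as above, and let $\epsilon(\tau)>0$ lie in regime $j=1$ or $j=2$. Suppose also that $\tau\epsilon\log(1/\epsilon)\to0$. Then, as $\tau\to\infty$,*
$$F(\tau,\epsilon)=F_G^*+\frac1\tau\max_{c:\,F_c^*=F_G^*}C_j(G_c,q_c^*)+o(1/\tau).\tag{9}$$

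The extra condition ensures that the tolerated error changes $H(X|Y)$ by $o(1/\tau)$. In regime 1, the coefficient for island $c$ is simply $W^2(\mu_{q_c^*},\nu_{Gq_c^*})$. The proof is in Sec. SVII.

As an example, place translates of one well, of radius $r_0<\ell/2$, at the vertices of a regular polygon with side $\ell$. Let $G$ advance the particle by one vertex with probability $a\in(0,1)$, and otherwise leave it in place. This noisy counter has one island and no rectangles, and $F_G^*$ is the binary entropy $h_2(a)$. Under the hypotheses of Theorem 2,
$$\tau\,[F(\tau,\epsilon)-h_2(a)]\longrightarrow
\begin{cases}0&\text{in regime 1},\\ C_2\in[\,a(\ell-2r_0)^2,\ a\ell^2\,]&\text{in regime 2}.\end{cases}\tag{10}$$
The counter has no $1/\tau$ cost at error $e^{-\sqrt\tau}$, and a positive one at error $e^{-\tau^2}$.

*Discussion—* Theorems 1 and 2 extend the leading finite-time cost from changes of distribution to input–output maps. Diffusion can rearrange which input goes to which output without a net current. The cost beyond ordinary optimal transport comes from the transitions that a device must avoid, and it depends on how reliably they must be avoided.

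The model allows arbitrarily strong and finely structured forces, and it does not charge for the controller. Our lower bounds persist when the forces are restricted, but the matching protocols need not. We have not determined the crossover functions at $\epsilon\asymp\tau^{-1/2}$ and $\log(1/\epsilon)\asymp\tau$. Nor have we solved the case $d=1$, where the lower bounds hold but parcels cannot pass one another.

## References

[1] J. A. Owen, A. Kolchinsky and D. H. Wolpert, New J. Phys. **21**, 013022 (2019).

[2] A. Kolchinsky and D. H. Wolpert, J. Stat. Mech. (2017) 083202.

[3] M. Yousef, B. Ansbacher and D. H. Wolpert, *Minimax entropy production for arbitrary processes*, arXiv:2610.03478.

[4] J.-D. Benamou and Y. Brenier, Numer. Math. **84**, 375 (2000).

[5] E. Aurell, K. Gawędzki, C. Mejía-Monasterio, R. Mohayaee and P. Muratore-Ginanneschi, J. Stat. Phys. **147**, 487 (2012).

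[6] K. Proesmans, J. Ehrich and J. Bechhoefer, Phys. Rev. Lett. **125**, 100602 (2020).

[7] T. Van Vu and K. Saito, Phys. Rev. X **13**, 011013 (2023).

[8] T. Kamijima, K. Funo and T. Sagawa, arXiv:2409.08606.

[9] J. Klinger and G. M. Rotskoff, *Minimally dissipative multi-bit logical operations*, arXiv:2506.24021.

[10] P. M. Riechers, A. B. Boyd, G. W. Wimsatt and J. P. Crutchfield, arXiv:1909.06650.

[11] K. J. Ray and J. P. Crutchfield, arXiv:2202.07122.

[12] E. G. Mishchenko and P. F. Pshenichka, Am. J. Phys. **85**, 23 (2017).

[13] J. Czartowski, A. de Oliveira Junior and K. Korzekwa, *Thermal recall: Memory-assisted Markovian thermal processes*, PRX Quantum **4**, 040304 (2023).

[14] H. Föllmer, *Time reversal on Wiener space*, Lecture Notes in Math. **1158**, 119 (1986); P. Cattiaux, G. Conforti, I. Gentil and C. Léonard, Ann. Inst. H. Poincaré Probab. Stat. **59**, 1844 (2023).

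[15] E. A. Carlen, Commun. Math. Phys. **94**, 293 (1984); D. Trevisan, Electron. J. Probab. **21**, no. 22 (2016).

[16] C. Villani, *Optimal Transport: Old and New* (Springer, 2009).

[17] A. I. Shnirelman, Geom. Funct. Anal. **4**, 586 (1994).

[18] C. A. León and F. Perron, Ann. Appl. Probab. **14**, 958 (2004).

---

# Supplemental Material

This supplement proves the statements in the Letter. The map, the wells and the input distribution are fixed throughout. Outputs with $I_y=\emptyset$ are permitted, and they have no routes.

## SI. Posteriors and the cost decomposition

We use two standard facts about Eq. (1).

**(F1)** Suppose $Z_0$ has a compactly supported density of finite entropy, and there is a weak solution with $\mathbb E\int|b|^2dt<\infty$. By Girsanov's formula, this solution is Markov and is unique in law among such solutions. Its marginals have densities that satisfy $\iint|\nabla\rho|^2/\rho<\infty$ and $\partial_t\rho+\nabla\cdot(b\rho-\nabla\rho)=0$ [14].

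**(F2)** Suppose a weakly continuous curve of probability densities solves $\partial_t\rho+\nabla\cdot(\rho v)=0$, with $\iint\rho(|v|^2+|\nabla\log\rho|^2)<\infty$. Then $b=v+\nabla\log\rho$ has a solution with $\mathbb E\int|b|^2dt<\infty$ and marginals $\rho_t$ [15].

Let $X$ be any finite label that depends on the path only through $Z_0$. Let $\rho^x_t$ be the joint density of $X=x$ and $Z_t$, and let $\phi_x=\rho^x/\rho$ be the posterior. Applying (F1) conditionally on $X$ gives
$$\partial_t\rho^x+\nabla\cdot j^x=0,\qquad j^x=b\rho^x-\nabla\rho^x=\rho(\phi_xv-\nabla\phi_x).\tag{S1}$$
Inside expectations, all fields are evaluated at $(Z_t,t)$.

**Lemma 1.** *If $\theta(z,t)$ is bounded and Lipschitz and $u$ is $C^2$ on the simplex, then*
$$\mathbb E[\theta\,u(\phi)]\Big|_0^T=\int_0^T\mathbb E\Big[u(\phi)(\partial_t\theta+v\cdot\nabla\theta)-\nabla\theta\cdot\nabla(u\circ\phi)-\theta\sum_{x,x'}u_{xx'}\nabla\phi_x\cdot\nabla\phi_{x'}\Big]dt,\tag{S2}$$
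*where subscripts on $u$ denote partial derivatives.*

*Proof.* Regard $\hat u=\rho\,u(\phi)$ as a function of the vector $(\rho^x)$. It is homogeneous of degree one. Its first derivatives are bounded, and its second derivatives are $O(1/\rho)$. Convolve $\rho^x$ and $j^x$ in space with a Gaussian. For the convolved fields, the chain rule gives
$$\partial_t\hat u+\nabla\cdot\sum_x\hat u_xj^x=\sum_{x,x'}\hat u_{xx'}\nabla\rho^{x'}\cdot j^x .$$
Integrate against $\theta$. By Jensen's inequality, each integrand is bounded by a constant times the convolution of the integrable function
$$\rho+\sum_x\big(|j^x|^2+|\nabla\rho^x|^2\big)/\rho^x.$$
Generalized dominated convergence therefore removes the Gaussian.

Substituting Eq. (S1) turns the flux into $\rho[uv-\nabla(u\circ\phi)]$. On the right side, the terms containing $v$ cancel by homogeneity, leaving $-\rho\sum u_{xx'}\nabla\phi_x\cdot\nabla\phi_{x'}$. ∎

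In particular,
$$\mathbb E[\phi_x(1-\phi_x)]\Big|_0^T=2\int_0^T\mathbb E|\nabla\phi_x|^2dt\le\tfrac14 .\tag{S3}$$

Now let $X$ be the input, with distribution $q$, so that $\phi_x\in\{0,1\}$ initially. Take $\theta=1$ and $u=(\phi_x+s)\log(\phi_x+s)$, and let $s\downarrow0$. This gives
$$\int_0^\tau\mathbb E\big[|\nabla\phi_x|^2/\phi_x\big]dt=-\int\rho^x_\tau\log(\rho^x_\tau/\rho_\tau).$$
Define
$$e_x=\int_0^\tau\mathbb E\big[\phi_x|v|^2-2v\cdot\nabla\phi_x\big]dt,\qquad M_G(x,q)=-\log q(x)-D(G(\cdot|x)\|Gq).\tag{S4}$$
The second quantity is the mismatch cost of a point mass. Given $X=x$, the current velocity is $v-\nabla\log\phi_x$. Expanding its square in Eq. (2), we obtain
$$q(x)\Sigma_b(\delta_x)=e_x+q(x)M_{G_b}(x,q)+\int\rho^x_\tau\log\frac{\rho_\tau}{\nu_{G_bq}}.\tag{S5}$$
Since $\sum_xe_x=\iint\rho|v|^2$, summing over the support of $q$ proves Eq. (3). It follows that $\max_p\Sigma_b(p)=\max_x\Sigma_b(\delta_x)$.

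## SII. Lower bounds from marginals and islands

In this section and the next, we consider protocols with error at most $\epsilon\to0$. We may assume that $\tau\Sigma_b(q)$ stays bounded. Pinsker's inequality and Eq. (2) then give
$$\|\rho_\tau-\nu_{Gq}\|_1\to0.\tag{S6}$$

For bounded Lipschitz $\alpha$, the *Hopf–Lax function*
$$\psi(z,t)=\inf_{z_0}\big[\alpha(z_0)+\tau|z-z_0|^2/t\big],\qquad\psi(\cdot,0)=\alpha,$$
is bounded and Lipschitz. The bounds on $\psi$ and $\nabla\psi$ do not depend on $\tau$. It solves $\partial_t\psi=-|\nabla\psi|^2/(4\tau)$ almost everywhere, so
$$\partial_t\psi+v\cdot\nabla\psi\le\tau|v|^2 .\tag{S7}$$
This class of functions is closed under adding constants and taking finite minima.

Kantorovich duality states that, for a lower semicontinuous cost bounded below on compact spaces, the least transport cost is the supremum of $\int\beta\,d\nu-\int\alpha\,d\mu$. The supremum is over continuous pairs for which $\beta(z')-\alpha(z)$ never exceeds the cost [16, Theorem 5.10]. In particular, $W^2(\mu,\nu)$ is the supremum of $\int\psi(\cdot,\tau)d\nu-\int\psi(\cdot,0)d\mu$ over Hopf–Lax functions. Lemma 1 with $u=1$ now gives the known bound $\liminf\tau\Sigma_b(q)\ge C_0$.

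Suppose next that $\epsilon\sqrt\tau\to0$. Let $\phi_c$ be the posterior probability of island $c$, and let $E_c$ be the event that $Y$ is an allowed output of $c$. Then
$$\mathbb E|\phi_c(Z_\tau,\tau)-\mathbf 1_{E_c}|=\Pr(\mathbf 1_{X\in c}\ne\mathbf 1_{E_c})\le\epsilon .\tag{S8}$$
By Eq. (S3), applied to the island label,
$$\mathbb E[\phi_c(1-\phi_c)]\le\epsilon\ \text{ at all times},\qquad\int_0^\tau\mathbb E|\nabla\phi_c|^2dt\le\epsilon/2 .$$

Fix a smooth $u:[0,1]\to[0,1]$ that equals zero on $[0,\frac12]$ and one on $[\frac34,1]$. Then $\sum_cu(\phi_c)\le1$. At each time, $u'(\phi_c)\ne0$ with probability $O(\epsilon)$. The Cauchy–Schwarz inequality gives
$$\int_0^\tau\mathbb E|\nabla(u\circ\phi_c)|\,dt=O(\sqrt{\epsilon\tau}\,\sqrt\epsilon)=O(\epsilon\sqrt\tau).$$
For any fixed Hopf–Lax functions $\psi_c$, Lemma 1 and Eq. (S7) therefore imply
$$\mathbb E\sum_c\psi_c\,u(\phi_c)\Big|_0^\tau\le\tau\Sigma_b(q)+O(\epsilon\sqrt\tau+\epsilon).$$
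By Eqs. (S6) and (S8), the left side tends to
$$\sum_cq(c)\Big[\int\psi_c(\cdot,\tau)\,d\nu_{Gq^c}-\int\psi_c(\cdot,0)\,d\mu_{q^c}\Big].$$
Optimizing each $\psi_c$ proves $\liminf\tau\Sigma_b(q)\ge C_1$.

## SIII. The lower bound from routes

*The dual problem.* Assign a real price $w$ to every inclusion $S\subset S\cup\{x\}$ with $S\neq\emptyset$ and $x\notin S$. For $x\in S$, let $w^+(x,S)$ and $w^-(x,S)$ be the largest and smallest total prices of a chain of such inclusions from $\{x\}$ to $S$.

In Eq. (7), let the route weightings $r$ and $r'$ realize $\pi$ and $\pi_\gamma$. We enforce equality on every step by adding $\sum_\omega[r(\omega)-r'(\omega)]w(\omega)$ and maximizing over $w$, where $w(\omega)$ is the total price of route $\omega$. The triples $(\gamma,r,r')$ form a compact convex set. The minimax theorem therefore gives
$$C_2=\sup_w\Big\{\min_\gamma\int\big[|z-z'|^2-w^+(x,I_y)\big]d\gamma+\sum_{x,y}\pi(x,y)\,w^-(x,I_y)\Big\}.\tag{S9}$$
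In the integral, $x$ and $y$ label the wells of $z$ and $z'$, and the integrand is $+\infty$ on forbidden pairs.

Fix $w$ and an admissible Kantorovich pair $(\alpha,\beta)$ for this cost. It suffices to prove that in regime 2,
$$\liminf\tau\Sigma_b(q)\ge\int\beta\,d\nu_{Gq}-\int\alpha\,d\mu_q+\sum_{x,y}\pi(x,y)\,w^-(x,I_y).\tag{S10}$$
Implied constants below may depend on $w,\alpha,\beta$, but not on $\tau$, $\epsilon$ or $b$.

*A monotone family of potentials.* Let $\psi_x$ be the Hopf–Lax function with initial value
$$\alpha_x(z)=\max\Big\{-\|\alpha\|_\infty,\ \sup_{y:\,x\in I_y}\ \sup_{z'\in A'_y}\big[\beta(z')+w^+(x,I_y)-|z-z'|^2\big]\Big\}.$$
Then $\alpha_x\le\alpha$ on $A_x$. Put
$$\psi_S=\min_{x\in S}[\psi_x-w^+(x,S)],\qquad\psi_\emptyset=0.$$
By construction, $\psi_{I_y}(\cdot,\tau)\ge\beta$ on $A'_y$ whenever $I_y\neq\emptyset$. For a large constant $L$, define
$$\theta_{x,S}=\psi_S+\begin{cases}w^-(x,S),&x\in S,\\ L(|\mathcal X|-|S|),&x\notin S.\end{cases}$$

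These functions do not increase when $S$ is enlarged. If $x\in S$, adding an element lowers $\psi_S$ by at least the price of that inclusion, and raises $w^-(x,S)$ by at most the same price. If $x\notin S$, monotonicity holds once $L$ is large enough, because everything else is bounded.

*A smooth version of the list of possible inputs.* Put
$$\Lambda=\log(1+1/\epsilon),\qquad f(s)=\frac{\log(1+s/\epsilon)}{\Lambda},\qquad U_x=f(\phi_x).$$
We have $f(0)=0$, $f(1)=1$, $s\le f(s)\le s/(\epsilon\Lambda)$, and $f''=-\Lambda f'^2$. Lemma 1 with $\theta=1$ and $u=f(\phi_x)$ gives the key estimate
$$\int_0^\tau\mathbb E|\nabla U_x|^2dt=\frac1\Lambda\,\mathbb E[U_x]\Big|_0^\tau\le\frac1\Lambda .\tag{S11}$$

Define
$$P_S(U)=\prod_{x\in S}U_x\prod_{x\notin S}(1-U_x),\qquad\Theta=\sum_{x,S}\phi_x\,P_S(U)\,\theta_{x,S}.$$
The weights $P_S$ are nonnegative and sum to one. Treating $\phi$ and $U$ as separate variables, monotonicity in $S$ gives $\partial\Theta/\partial U_x\le0$.

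Apply Lemma 1 to each summand of $\Theta$. The three terms in Eq. (S2) are bounded as follows.

1. By Eq. (S7), the first terms sum to at most $\tau|v|^2$.
2. Since $\nabla\theta_{x,S}=\nabla\psi_S$ and $\sum_x\phi_x=1$, the second terms sum to $-\sum_S\nabla\psi_S\cdot\nabla P_S=O(|\nabla U|)$.
3. The third terms sum to
$$-\sum_x\frac{\partial\Theta}{\partial U_x}f''(\phi_x)|\nabla\phi_x|^2+O\big(|\nabla U|^2+|\nabla U||\nabla\phi|\big).$$
The leading expression is nonpositive, because $\partial\Theta/\partial U_x\le0$ and $f''<0$.

Equations (S3) and (S11) now give, for $\Lambda\ge1$,
$$\mathbb E\,\Theta\Big|_0^\tau\le\tau\Sigma_b(q)+O\big(\sqrt{\tau/\Lambda}+\Lambda^{-1/2}\big).\tag{S12}$$

*The boundary values.* Initially $\Theta=\alpha_X(Z_0)\le\alpha(Z_0)$.

At time $\tau$, raise $U_x$ to one for $x\in I_Y$. This can only lower $\Theta$. Then set the other $U_x$ to zero, which changes $\Theta$ by $O(\sum_{x\notin I_Y}U_x)$. Using $\phi_x\le U_x$, we find
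$$\Theta\ge\beta(Z_\tau)+\sum_{x\in I_Y}\phi_x\,w^-(x,I_Y)-O\Big(\sum_{x\notin I_Y}U_x\Big).$$
The last sum has expectation at most
$$\frac{\Pr(X\notin I_Y)}{\epsilon\Lambda}\le\frac1\Lambda .$$
The middle term has expectation $\sum\pi(x,y)w^-(x,I_y)+O(\epsilon)$. In regime 2 we have $\tau/\Lambda\to0$, so Eqs. (S6) and (S12) prove Eq. (S10). Hence $\liminf\tau\Sigma_b(q)\ge C_2$.

If $G_b=G$ and $\rho_\tau=\nu_{Gq}$, we may let $\epsilon\to0$ in this argument at fixed $\tau$. This proves the speed limit stated after Theorem 1.

## SIV. Building protocols from flights and waits

From here on $d\ge2$. We design protocols using two idealized operations.

- A *flight* of duration $T$ applies the Markov kernel of an arbitrary coupling between two regular densities.
- A *wait* holds a regular density $\rho$ fixed, using the force $\nabla\log\rho$. During a wait, $v=0$.

A *schedule* is a finite sequence of flights and waits whose densities match. Its cost for input $x$ is
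$$\bar e_x=\mathbb E\Big[\mathbf 1_{X=x}\sum_{\rm flights}|\Delta Z|^2/T\Big],$$
where $\Delta Z$ is the displacement in a flight. Its total cost is $\sum_x\bar e_x$.

We use the regular bump
$$g_\kappa(z)=\prod_{i=1}^d\kappa^{-1}\cos^2\frac{\pi z_i}{2\kappa},\qquad z\in[-\kappa,\kappa]^d.$$
A *packet* is a multiple of a translate of $g_\kappa$, and its *site* is its center.

**Lemma 2.** *For every schedule from $\mu_q$ to $\nu_{Gq}$, there are protocols of the same duration with $\rho_\tau=\nu_{Gq}$ exactly. They can be chosen so that the law of $(X,Y)$ and the numbers $e_x$ are arbitrarily close to the schedule's law and the numbers $\bar e_x$.*

The proof moves small packets along paths that miss one another, in the spirit of Shnirelman's approximation of generalized flows [17].

*Proof.* Consider first a single flight on $[0,T]$ with coupling $\gamma$. For small $h$, take a partition of unity $\chi_i$ with smooth square roots and supports of diameter at most $h$. Put $m_{ij}=\int\chi_i(z)\chi_j(z')d\gamma$.

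When $m_{ij}>0$, choose points $z_{ij}$ and $z'_{ij}$ within $h$ of the two supports. Two uniform motions $z_{ij}\to z'_{ij}$ can collide only if their initial and final separation vectors are linearly dependent. Since $d\ge2$, a generic choice has no collisions. Choose $\kappa\le h$ so small that packets following these motions stay disjoint.

We prescribe the density in three phases.

1. On $[0,h]$, mix with weights $m_{ij}$ the laws of $(1-t/h)\xi_i+(t/h)(z_{ij}+\zeta)$. Here $\xi_i$ has density proportional to $\rho_0\chi_i$, and $\zeta\sim g_\kappa$ is independent of it.
2. On $[h,T-h]$, translate each packet uniformly from $z_{ij}$ to $z'_{ij}$.
3. On $[T-h,T]$, reverse the first construction, ending at $\rho_T$.

In each phase let $v$ be the conditional mean velocity. In phases 1 and 3 it is $O(1)$. The Fisher information is bounded in time, because it is convex and does not increase under convolution. Thus (F2) supplies a force that produces these densities.

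Let a binary label have any initial posterior $\phi^0(Z_0)$, and let $\phi$ be its later posterior. For Lipschitz $\theta(z)$, Lemma 1 and Eq. (S3) give
$$\mathbb E\big[\phi^0(Z_0)\{\theta(Z_h)-\theta(Z_0)\}\big]=\int_0^h\mathbb E[(\phi v-\nabla\phi)\cdot\nabla\theta]\,dt=O(\sqrt h).$$
The motion stays in a fixed bounded set. Take $\phi^0=\theta$ to be a coordinate rescaled to $[0,1]$ on that set. Then take $\phi^0=1$, with the square of that coordinate as $\theta$. Together these show that $\mathbb E|Z_h-Z_0|^2=O(\sqrt h)$. The same holds for phase 3.

In phase 2, continuity of paths keeps each particle in its packet. Hence the law of $(Z_0,Z_T)$ converges weakly to $\gamma$ as $h\to0$. The marginals are fixed, so approximation in $L^1$ gives
$$\mathbb E[\phi^0(Z_0)g(Z_T)]\to\int\phi^0(z)g(z')\,d\gamma\tag{S13}$$
for all bounded measurable $\phi^0$ and $g$.

Next consider $\int\mathbb E[\phi|v|^2-2v\cdot\nabla\phi]dt$. Phases 1 and 3 contribute $O(\sqrt h)$, by Eq. (S3). In phase 2, choose $\theta$ to equal $v\cdot(z-\text{center})$ near each packet. There $\nabla\theta=v$ and $\partial_t\theta+v\cdot\nabla\theta=0$. Lemma 1 therefore bounds $\int\mathbb E[v\cdot\nabla\phi]dt$ by $O(\kappa/T)$. The term $\phi|v|^2$ contributes $\mathbb E[\phi^0(Z_0)|z'_{ij}-z_{ij}|^2]/(T-2h)$, where $(i,j)$ is the particle's packet. Consequently
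$$\int_0^T\mathbb E[\phi|v|^2-2v\cdot\nabla\phi]\,dt\to\frac1T\int\phi^0(z)|z-z'|^2d\gamma .\tag{S14}$$

Finally, replace the flights of the schedule one at a time, starting with the first. The earlier stages determine $\phi^0$. The later stages enter only through bounded measurable functions of the flight's endpoint. By Eqs. (S13) and (S14), each replacement changes the quantities in the lemma by as little as we wish. ∎

## SV. The countercurrent exchanger

All sites lie in a fixed ball containing the wells. The width $\kappa$ is always chosen after $\tau$, as small as needed.

**Lemma 3.** *Fix $0<\delta<\frac12$ and two packets of equal mass at distinct sites, with no other site on the segment between them. For large $\tau$ there are schedules of duration at most $3\delta\tau$ and cost $O(\delta/\tau)$, involving no other packet's material, of each of the following kinds.*

*(a) The two packets are restored, and a particle returns to its original site with probability $O_\delta(\tau^{-1/2})$.*

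*(b) A fraction $O(\delta^2)$ of each packet is diverted to a separate waste site, and a particle returns to its original site with probability at most $e^{-c\tau}$.*

*The constants in the return probabilities, including $c>0$, may depend on $\delta$ and on the sites. The other constants do not.*

*Proof.* Let the sites be a distance $\ell$ apart, and take the segment between them as the first coordinate axis.

*Construction.* A left or right *bulb* is a copy of $g_\kappa$ at the corresponding end of the segment. A *wire* is the uniform measure on the segment, convolved with $g_\kappa$. We use $N$ left bulbs and $N$ right bulbs, all of equal mass. We also use wires numbered $1-N,\dots,N-1$, each with $\delta^2$ times the mass of a bulb. These components are kept apart by transverse offsets of size $O(N\kappa)$.

A first flight, of duration $\delta\tau$, distributes the left packet over the left bulbs, the wires with positive numbers, and half of wire 0. The right packet fills the other components. The new position is drawn independently of the particle's position within its packet.

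There follow $2N-1$ rounds. In round $i+j-1$, left bulb $i$, right bulb $j$ and wire $i-j$ *meet*: they are translated to a common offset, forming a connected tube. Distinct meetings in a round use distinct components. Each round consists of a flight of duration one and a wait of duration $t_\delta=36\ell^2/\delta^4$. When a tube is separated, a particle is assigned to a component with probability proportional to that component's density at its position.

A last flight, of duration $\delta\tau$, gathers the left bulbs, the wires with negative numbers, and half of wire 0 at the left site. The rest goes to the right site.

Set $N=\lfloor\delta\tau/(2+2t_\delta)\rfloor$, so that the total duration is at most $3\delta\tau$. The wires have total mass $O(\delta^2)$, so creating and removing them costs $O(\delta/\tau)$. All other costs vanish as $\kappa\to0$.

*Mixing in a tube.* The tube density is a product of one-dimensional densities. Each factor $f$, with distribution function $\Phi$, satisfies
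$$\min(\Phi,1-\Phi)\le(3\ell/\delta^2)f .$$
Indeed, the longitudinal factor is at least $\delta^2/(6\ell)$ on $[0,\ell]$. Its two tails, and the halves of the transverse factors, are monotone on intervals of length $\kappa$.

Cheeger's inequality and tensorization now give $\operatorname{Var}g\le t_\delta\,\mathbb E|\nabla g|^2$ on the tube. By Eq. (S3), a wait of duration $t_\delta$ therefore has $L^2$ norm at most $e^{-1}<\frac12$ on functions of mean zero.

Let $\xi_n$ record the particle's component type and its position within the tube after its $n$th meeting. This is a Markov chain, which we extend indefinitely. Its kernel $K$ consists of an idle wait if the particle is in a wire, the wait in the next tube, and the reassignment of the component. Each part preserves the tube's joint law of position and component. Hence $K$ also has norm at most $\frac12$ on functions of mean zero.

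Given the type of the particle's first component, the law of the chain is at most $3/\delta^2$ times its stationary law.

*The index of a particle.* Give meeting $(i,j)$ the index $i-j$. Between consecutive meetings, a particle's index changes by $\sigma(\xi_n)$. Here $\sigma=-1,0,+1$ for a left bulb, a wire and a right bulb, respectively. The stationary mean of $\sigma$ is zero. Put
$$V_n=\sum_{k\le n}\sigma(\xi_k),\qquad V^*=\max_{n\le2N}|V_n|.$$
We claim that, for the stationary chain,
$$\mathbb E(V^*)^2=O(N),\qquad\Pr(V^*\ge\delta^2N)\le4Ne^{-c_0\delta^4N},\tag{S15}$$
with an absolute constant $c_0>0$. Both are standard Markov-chain estimates (see [18] for the second), and we include short proofs.

For the first, $\tilde\sigma=\sum_{k\ge0}K^k\sigma$ has norm at most two, and
$$V_n=\sum_{k\le n}[\tilde\sigma(\xi_{k+1})-K\tilde\sigma(\xi_k)]+\tilde\sigma(\xi_1)-\tilde\sigma(\xi_{n+1}).$$
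Apply Doob's inequality to the martingale sum. Bound the largest squared boundary term by the sum of all the squared boundary terms.

For the second, let $g$ be a unit vector whose part orthogonal to the constants has norm $s$. Write $\langle\cdot\rangle$ for the stationary mean. For $|\lambda|\le1$,
$$\|Ke^{\lambda\sigma}g\|^2\le\tfrac14\|e^{\lambda\sigma}g\|^2+\tfrac34\langle e^{\lambda\sigma}g\rangle^2\le1-\tfrac34s^2+O(|\lambda|s+\lambda^2)\le1+O(\lambda^2).$$
Thus $\mathbb Ee^{\lambda V_n}\le e^{O(n\lambda^2)}$. Chernoff's bound and a union bound prove Eq. (S15).

*The return probability.* A particle from the left packet has first index $k_1\ge0$. If it ends at the left site, its last index is at most zero, so $V^*\ge k_1$.

Given the type of its first component, $k_1$ is independent of the chain and takes each value with probability at most $2/N$. The return probability is therefore at most
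$$\frac3{\delta^2}\cdot\frac2N\,(1+\mathbb EV^*)=O_\delta(N^{-1/2}).$$
The right packet is symmetric. This proves (a).

For (b), let the last flight divert every component whose last index has absolute value at most $\delta^2N$. These components carry a fraction $O(\delta^2)$ of the mass, so the extra cost is $O(\delta/\tau)$. A return now requires $V^*\ge\delta^2N$, and Eq. (S15) applies. ∎

## SVI. Reaching the lower bounds

Fix $j\in\{0,1,2\}$ and a small $\eta>0$. Let $\gamma$ be an optimal plan for $C_j$. For $j=1$, this means the weighted sum of the optimal plans of the islands. Let the route weighting $r$ realize $\pi$. For $j=2$, choose it together with a weighting $r'$ that realizes $\pi_\gamma$ and has the same weight on every step.

*Containers and loads.* Split $\gamma$ into finitely many pieces. Each piece lies in one $A_x\times A'_y$, and its first marginal is supported in a set of diameter at most $\eta$. For $j=2$, split the pieces further according to $r'$, so that each has a route.

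The masses of the pieces and the weights $r(\omega)$ have equal totals for every input and every output. For $j=2$, they also have equal totals on every step. These are homogeneous linear equations with integer coefficients. They therefore have a rational solution lying, coordinate by coordinate, between $1-2\eta$ and $1-\eta$ times the original one. Let $1/m$ be a common denominator of this solution.

Divide the rounded pieces into *containers* of mass $m$, and the rounded route weights into *loads* of mass $m$. Containers will follow the cheap plan $\gamma$, while loads keep track of the required map. Each container and each load has an input and an output. Initially assign each load to a container with the same input, one to one.

The first flight has duration $\sqrt\eta\,\tau$. It fills each container from the first marginal of its piece, forming a packet within $2\eta$ of that marginal's support. The remaining material of each input $x$ is gathered into a *reserve* packet, of mass between $\eta q(x)$ and $2\eta q(x)$. This flight costs $O(\sqrt\eta)/\tau$. Choose all sites, including the waste sites used later, with no three collinear.

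*Sorting.* We now use exchangers to move every load into a container with the same output. Each exchange swaps the loads assigned to two containers.

For $j=0$, write a suitable permutation as a product of transpositions, and use Lemma 3(a).

For $j=1$, the permutation preserves islands. Join two loads if their inputs share an allowed output. Every input has a load, so this graph is connected on each island. Transpositions along its edges therefore generate all the required permutations.

Perform these transpositions with Lemma 3(b). After each exchange, refill both containers from the reserves of their new loads' inputs, using a flight of duration $\delta\tau$ and cost $O(\delta/\tau)$. Assign the waste to an output allowed for both inputs. Up to exponentially small mass, each container then holds only its load's input, and the waste holds only the two inputs concerned.

For $j=2$, process the nonempty sets $S\subseteq\mathcal X$ in order of increasing size. We maintain two properties of the containers whose routes pass through $S$, at the moment when $S$ is reached:

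- they hold exactly the loads whose routes pass through $S$;
- they contain only material from inputs in $S$.

Both properties hold for singletons. At $S$, each possible next move is a step or an exit to an output, and it is taken by equally many loads and containers. Use Lemma 3(a) among these containers to make each load's next move agree with its container's. A container is not touched again until the next set on its route, so both properties persist. In the end, a container with output $y$ holds only material from $I_y$.

The number $J$ of exchanges does not depend on $\delta$ or $\tau$. Choose $\delta$ so that $J\delta$ is much smaller than $\eta$. The reserves then suffice for refilling. Sorting takes time $O(\eta\tau)$ and costs $O(\eta/\tau)$.

*Delivery.* A last flight uses the remaining time, which is $(1-O(\sqrt\eta))\tau$. It sends each container to the normalized second marginal of its piece, and any waste to its assigned output well.

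Let $\tilde\pi$ be the input–output matrix of the material delivered in this way. The loads nominally contribute at most $(1-\eta)\pi$. The waste has mass $O(J\delta^2)$, and the exchange errors vanish as $\tau\to\infty$. Hence, for large $\tau$,
$$\pi-\tilde\pi\ge\tfrac12\eta\pi\quad\text{on allowed pairs}.$$
On forbidden pairs, $\tilde\pi$ has total mass $\epsilon_j$, where
$$\epsilon_0=O_\eta(\tau^{-1/2}),\qquad\epsilon_1=O_\eta(e^{-c_\eta\tau}),\qquad\epsilon_2=0\tag{S16}$$
for some $c_\eta>0$.

The row sums of $\pi-\tilde\pi$ are the masses of the reserves. Its column sums are the masses still needed in the output wells. Mix it with the product matrix that has the same marginals, giving the latter weight $O_\eta(\epsilon_j)$. This makes all entries nonnegative. Deliver the reserves according to the resulting matrix.

The containers fill at most $(1-\eta)\nu_{Gq}$. Within each well, the waste and the reserves can therefore be distributed so that the final density is exactly $\nu_{Gq}$.

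The schedule has error $O_\eta(\epsilon_j)$. In the last flight, the containers contribute at most $C_j+O(\eta)$ to the mean squared displacement, and the other material contributes $O(\eta)$. The total cost is thus at most $[C_j+O(\sqrt\eta)]/\tau$.

In regime $j$ we have $\epsilon_j=o(\epsilon)$. For large $\tau$, Lemma 2 gives a protocol with error at most $\epsilon$ and
$$\Sigma_b(q)=\sum_xe_x\le\frac{C_j+O(\sqrt\eta)}\tau .$$
Letting $\tau\to\infty$ and then $\eta\to0$ completes the proof of Theorem 1. ∎

The upper bound $C_2$ holds for every positive $\epsilon(\tau)$. The lower bound $C_1$ needs only $\epsilon\sqrt\tau\to0$.

## SVII. The minimax EP

For the lower bound, apply Eq. (3) with $p=q_c^*$. An error $\epsilon$ changes the conditional entropy by $O(\epsilon\log(1/\epsilon))=o(1/\tau)$. Theorem 1, applied to $G_c$, then gives
$$\max_p\Sigma_b(p)\ge F_c^*+\frac{C_j(G_c,q_c^*)}\tau-o(1/\tau)$$
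for every island.

For the upper bound, let $q$ give equal weight to the islands, with $q^c=q_c^*$. Run the construction of Sec. SVI with the weighted sum of the optimal plans of the islands.

Let $q(x)k_x$ be the total mass-weighted squared displacement, in the last flight, of the containers whose final loads have input $x$. We evaluate it with packets concentrated at their sites, so $k_x$ does not depend on $\tau$. Loads stay within their islands, and hence
$$\bar k_c:=\sum_{x\in c}q_c^*(x)k_x\le C_j(G_c,q_c^*)+O(\eta).$$

The transport costs $k_x$ differ between inputs. We equalize them by shifting the prior slightly. Reference [3, Sec. SIII] proves the following on each island:

- $M_G(x,r)$ is the gradient of $H_r(X|Y)$ with respect to $r$;
- the Hessian $\mathsf H$ at $q_c^*$ is negative definite on vectors of sum zero;
- $M_G(x,q_c^*)=F_c^*$ for all $x\in c$.

The formula for $M_G(x,r)$ is unchanged when $r$ is rescaled on the island, so $\mathsf Hq_c^*=0$. Thus $\mathsf H$ maps the vectors of sum zero bijectively onto the vectors orthogonal to $q_c^*$.

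Choose $\zeta^c$ of sum zero with $(\mathsf H\zeta^c)_x=\bar k_c-k_x$. Define $q_\tau$ by $q_\tau^c=q_c^*+\zeta^c/\tau$, keeping the island weights. Then
$$M_G(x,q_\tau)=F_c^*+\frac{\bar k_c-k_x}\tau+O_\eta(\tau^{-2}),\qquad x\in c.\tag{S17}$$

Use the same containers, loads and exchanges for the input distribution $q_\tau$. For large $\tau$, the reserves absorb the $O(1/\tau)$ change. Everything except the containers' last flight costs $O(\sqrt\eta)/\tau$. Each container holds its load's input up to mass $o(1)$. Lemma 2 therefore gives protocols with error at most $\epsilon$, final density $\nu_{Gq_\tau}$, and
$$\tau e_x/q_\tau(x)=k_x+O(\sqrt\eta)+o(1).$$

The last term of Eq. (S5) vanishes for these protocols. Since $G_bq_\tau=Gq_\tau$, replacing $M_{G_b}$ by $M_G$ changes that equation by $O(\epsilon\log(1/\epsilon))=o(1/\tau)$. Combining Eqs. (S5) and (S17), we obtain
$$\Sigma_b(\delta_x)\le F_c^*+\frac{C_j(G_c,q_c^*)+O(\sqrt\eta)+o(1)}\tau,\qquad x\in c.$$
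For large $\tau$, islands with $F_c^*<F_G^*$ do not affect the maximum. Letting $\eta\to0$ proves Theorem 2. ∎

## SVIII. Compatible matrices and the examples

The cost $C_1$ is the minimum over plans that send each island to its own outputs. Compatible matrices are supported on allowed pairs, so $C_0\le C_1\le C_2$.

If $G$ is deterministic, each island has one output. Every plan admitted by $C_1$ then has $\pi_\gamma=\pi$, so $C_1=C_2$. Together with the remark ending Sec. SVI, this proves Eq. (6).

If $G$ has no zeros, then $I_y=\mathcal X$ for every $y$. For each $x$, use one fixed ordering of $\mathcal X$ that starts at $x$. The weight on each step then depends only on $q$. Every coupling of $q$ and $Gq$ is therefore compatible with $\pi$, and $C_0=C_2$.

In general, the compatible matrices are a linear image of a polytope of route weightings. To find their affine hull, let $\lambda$ be a function on allowed pairs that is orthogonal to every rectangle. Order $\mathcal X$. For a route to $y$ with successive sets $S_1\subset\dots\subset S_k$,
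$$\lambda(x_1,y)=\lambda(\min I_y,y)+\sum_{i<k}\big[\lambda(\min S_i,y)-\lambda(\min S_{i+1},y)\big].$$
By the rectangle condition, each bracket depends only on the step and not on $y$. Summing over routes gives $\sum\lambda\pi'=\sum\lambda\pi$ for every compatible $\pi'$. Hence $\pi'-\pi$ lies in the span of the rectangles.

Conversely, realize $\pi$ with positive weight on every route. Given a rectangle, take a route $(x,x',\dots)$ to $y$ and a route $(x',x,\dots)$ to $y'$. Move the same small weight from each to the route with its first two entries interchanged. No step changes weight, and $\pi$ changes by a nonzero multiple of the rectangle. This proves the description of the affine hull.

For the noisy counter, symmetry and uniqueness make the minimax prior uniform. Hence $F_G^*=h_2(a)$ and $C_1=0$. No two inputs share two allowed outputs, so $\pi$ is the only compatible matrix. A fraction $a$ of the mass must therefore move a distance of at least $\ell-2r_0$. Translating that fraction rigidly costs $a\ell^2$. These two bounds and Theorem 2 give Eq. (10).
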